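# The Power of Discrete Hopfield Nets with Hidden Units: A Proof by Induction on Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Orponen's theorem that polynomial size discrete Hopfield nets, with hidden units, self-connections and synchronous updates, recognize exactly the languages in PSPACE/poly. The earlier proofs use an exponential clock to drive a step-by-step simulation of an asymmetric net. Ours needs neither the clock nor the simulation. It shows that a symmetric net can evaluate a Boolean circuit, and that each quantifier placed in front of the circuit costs two more units. The case of no quantifiers leads to the companion result that nets of polynomial total weight recognize exactly P/poly.

## 1 Introduction

We study which Boolean functions can be computed by discrete Hopfield nets (Hopfield 1982), that is, by networks of binary threshold units in which every connection has the same weight in both directions. The input is placed on some of the units, all units are updated in parallel, and the answer is the state of one unit once nothing changes any more. Hidden units and self-connections are allowed, and each input length has its own net.

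Symmetry looks like a severe restriction. It gives the net an energy function, which forces every trajectory into a fixed point or a cycle of length two (Poljak and Sůra 1983; Goles *et al.* 1985). Getting there can take exponentially long, however (Goles and Olivos 1981; Goles and Martínez 1989), and Orponen (1996) showed that this time can be put to full use. Symmetric nets of polynomial size recognize exactly PSPACE/poly, as asymmetric nets do, and symmetric nets of polynomial weight recognize exactly P/poly.

Orponen's proof has four components:

1. A Turing machine is converted into an asymmetric net.
2. Each directed edge is replaced by a symmetric gadget, derived from Hartley and Szu (1987), that is controlled by two pulse trains of period three.
3. The binary counter of Goles and Martínez (1989) provides exponentially many ticks.
4. A delay line converts the ticks into the pulse trains.

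The most streamlined version we know is that of Šíma *et al.* (2000). It has only linear overhead in size and time, but it is still a counter driving a simulation in phases. Related PSPACE-completeness results for updates of one unit at a time come from gadget reductions between local search problems (Schäffer and Yannakakis 1991; Monien and Tscheuschner 2010).

In this paper we let the net evaluate a quantified Boolean formula instead. Suppose that a net evaluates $f(x,y)$. To evaluate $\exists y\,f(x,y)$, run it with $y=0$. If it answers yes, do nothing. If it answers no, clear it, switch $y$ on, and let it run again. Two new units suffice to arrange this, and universal quantifiers follow by exchanging yes and no. Since the restart is triggered by the answer, we never need to know how long a run takes, and no two parts of the net have to be kept in step. The verification consists of one formula and a table with four rows (Lemma 4.1).

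The ingredients have earlier sources. The device for restarting a net, in which one unit clears the old units and another then cancels its influence, comes from the counter of Goles and Martínez (1989). What we add is to apply this device to the computation itself, to trigger it by a negative answer, and to use the quantified variable as the cancelling unit. The description of polynomial space by quantifiers is due to Stockmeyer and Meyer (1973), after Savitch (1970). It has been used to prove hardness results for directed networks, for example by Sharma and Srivastava (2020) and Eiben *et al.* (2023). It is also well known that symmetric nets can evaluate feedforward circuits (see, e.g., Gupta and Maass 1991), and Section 3 only gives a convenient form of this fact.

For a broad account of the computational power of neural network models, see Šíma and Orponen (2003).

## 2 Preliminaries

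We use the model of Orponen (1996). A *net* has a finite set of units, integer weights $w_{ij}$, and integer thresholds $h_i$. Its *size* is the number of units and its *weight* is $\sum_{i,j}|w_{ij}|$. It is *symmetric*, or a *Hopfield net*, if $w_{ij}=w_{ji}$ for all $i,j$. To *join* distinct units $i,j$ with weight $\omega$ means to add $\omega$ to both $w_{ij}$ and $w_{ji}$. A *loop* of weight $\omega$ at $i$ adds $\omega$ to $w_{ii}$.

Each unit is either on ($s_i=1$) or off ($s_i=0$). The *excitation* of unit $i$ is

$$e_i=\sum_j w_{ij}s_j-h_i .$$

All units are updated at once, and unit $i$ is on at the next step if and only if $e_i\ge 0$.

A net has $n$ input units and one output unit. At time 0 the input units hold a string $x\in\{0,1\}^n$, and the other units have prescribed states that do not depend on $x$. In our constructions they are all off. The net *accepts* $x$ if it reaches a fixed point in which the output unit is on. A sequence of nets *recognizes* a language $A$ if the $n$th net accepts exactly the strings of length $n$ in $A$. We ignore the trivial length $n=0$.

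The classes PNETS, PNETS(symm) and PNETS(symm, small) consist of the languages recognized by, respectively, nets of polynomial size, symmetric nets of polynomial size, and symmetric nets of polynomial weight. The classes P/poly and PSPACE/poly consist of the languages decided in polynomial time and in polynomial space with the help of an advice string of polynomial length that depends only on $n$ (Karp and Lipton 1982).

A *circuit* is acyclic, each of its gates computes some Boolean function of two arguments, and its output is a gate. Its *nodes* are its inputs and gates. We use three textbook facts, none of which concerns symmetric nets.

**(F1)** A language is in P/poly if and only if it has circuits of polynomial size (see Balcázar *et al.* 1988).

**(F2)** Every threshold function of $p$ Boolean variables can be realized with integer weights and threshold of $O(p\log p)$ bits each (Muroga *et al.* 1961).

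**(F3)** If $A\in$ PSPACE/poly, then for each $n$ there are a circuit $C$ and quantifiers $Q_1,\dots,Q_m\in\{\exists,\forall\}$, with $m$ and the size of $C$ polynomial in $n$, such that for all $x\in\{0,1\}^n$,

$$x\in A\iff Q_1y_1\cdots Q_my_m\;\,C(x,y_1,\dots,y_m)=1 .$$

Fact (F3) is the construction of Stockmeyer and Meyer (1973) with the advice built into the circuit. We recall the argument. Fix the advice for length $n$, and encode the machine's configurations by $\ell=\mathrm{poly}(n)$ bits. Polynomial size circuits compute the initial configuration from $x$, the test for acceptance, and the successor map, which we take to fix halting configurations. Let $R_k(\alpha,\beta)$ say that $2^k$ applications of the successor map take $\alpha$ to $\beta$. Then $R_0$ has a polynomial size circuit, and

$$R_{k+1}(\alpha,\beta)\iff\exists\gamma\,\forall\alpha'\,\forall\beta'\,\big[(\alpha',\beta')\in\{(\alpha,\gamma),(\gamma,\beta)\}\Rightarrow R_k(\alpha',\beta')\big].$$

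Now $x\in A$ if and only if there are $\alpha,\beta$ with $\alpha$ initial for $x$, $\beta$ accepting, and $R_\ell(\alpha,\beta)$. Unfolding the recursion and moving the quantifiers to the front gives (F3) with $m=O(\ell^2)$.

## 3 Evaluating Circuits with Symmetric Nets

For the induction we need nets that signal both answers, and never signal the wrong one along the way.

Consider a symmetric net with $n$ input units and no designated output unit. Call the other units *work units*, and let $U$ be the set of them. In the *run on $x$*, the input units are held at $x$, while the work units start off and are updated as usual. A set of units is *lit* when all its members are on.

**Definition.** The net, together with two sets $S_0,S_1\subseteq U$, is an *evaluator* for $f:\{0,1\}^n\to\{0,1\}$ if, for every $x$,

- (a) the run on $x$ reaches a fixed state, in which $S_{f(x)}$ is lit, and
- (b) $S_{1-f(x)}$ is not lit at any time in the run on $x$.

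To watch an evaluator without disturbing it, we will double its weights and thresholds and attach a new unit by edges of weight 1. This is harmless because, for an integer $e$ and $\varepsilon\in\{0,1\}$,

$$2e+\varepsilon\ge0\iff e\ge0 . \tag{1}$$

**Lemma 3.1** *If $f$ has an evaluator of size $p$ and weight $W$, then some symmetric net of size $p+1$ and weight polynomial in $p$ and $W$ reaches a fixed point on every input $x$, with output $f(x)$.*

*Proof.* Double all weights and thresholds. Add an output unit with threshold $|S_1|$, joined to each unit of $S_1$ with weight 1. Let $K$ be one more than the weight of the resulting net. Give each input unit threshold $K$ and a loop of weight $2K$.

The other edges at an input unit contribute less than $K$ in absolute value, so the input units keep their states. By (1), the work units follow the run on $x$. The output unit is on exactly when $S_1$ was lit one step earlier, so by (a) and (b) it settles at $f(x)$. □

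The base of the induction uses the familiar representation of a circuit by one unit for each value of a node and one for each row of a truth table.

**Lemma 3.2** *A function computed by a circuit with $n$ inputs and $c$ gates has an evaluator of size $2n+6c$ and weight $O(n+c)$.*

*Proof.* Each node $v$ gets two units $v_0,v_1$, where $v_a$ stands for the statement "$v$ has value $a$".

- If $v$ is an input, then $v_1$ is the input unit. The unit $v_0$ has threshold 0 and is joined to $v_1$ with weight $-1$.
- If $g$ is a gate with arguments $u,v$, then $g_0$ and $g_1$ have threshold 1. For each $a,b\in\{0,1\}$ there is also a *row unit*, standing for "$u$ has value $a$ and $v$ has value $b$". It has threshold 4, and is joined to $u_a$ and $v_b$ with weight 2 each and to $g_{g(a,b)}$ with weight 1.

Fix $x$, and call a unit *true* or *false* according to its statement. Note that a true row unit has only true neighbors.

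No false unit is on at time 0. Suppose that none is on at time $t$. A false row unit has an edge of weight 2 to a false unit, so it receives at most $3$. A false unit $g_a$ of a gate has only false neighbors, so it receives $0$. A false unit $v_0$ of an input receives $-1$. Each of these amounts is below the threshold, and false input units are held off. By induction, no false unit is ever on.

The true unit of each input node is on from time 1 onward. If the true units of both arguments of a gate $g$ are on from time $t$ onward, then its true row unit is on from time $t+1$, and the true one of $g_0,g_1$ from time $t+2$, because these units have only positive edges. So the run settles with exactly the true units on. Take $S_a=\{z_a\}$, where $z$ is the output gate. □

## 4 Evaluating Quantifiers with Symmetric Nets

We come to the induction step. A unit $d$ will detect the answer no, and a unit $r$ will then reset the old work units. When $y$ comes on, it both cancels the reset and supplies the new value of the variable.

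**Lemma 4.1** *If $f(x,y)$, where $y$ is a single bit, has an evaluator of size $p$, then $\exists y\,f(x,y)$ and $\forall y\,f(x,y)$ have evaluators of size $p+2$.*

*Proof.* Exchanging $S_0$ and $S_1$ negates the function evaluated, so it suffices to treat $\exists$. Let $N$ be the given evaluator, with work units $U$, and write $y$ also for the input unit that holds $y$. Let $e_i$ denote excitation in $N$, and choose an integer $M$ with $M>2|e_i|+1$ for all $i\in U$ and all states. Modify $N$ as follows.

1. Double all weights and thresholds.
2. Add a unit $d$ with threshold $|S_0|$, joined to each unit of $S_0$ with weight 1.
3. Add a unit $r$. Join each unit of $U$ to $r$ with weight $-M$, and to $y$ with weight $M$, on top of any existing edge.
4. Let $K$ be one more than the weight of the net so far. Give $r$ and $y$ threshold $K$. Put a loop at $d$, join $d$ to $r$, and join $r$ to $y$, all with weight $2K$.

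The new net is symmetric. Its work units are $U\cup\{d,r,y\}$, and its answer sets are

$$S_1'=S_1,\qquad S_0'=S_0\cup\{y\}.$$

The excitation of a unit $i\in U$ is now

$$2e_i+\varepsilon_i+M(s_y-s_r),$$

where $\varepsilon_i=s_d$ if $i\in S_0$ and $\varepsilon_i=0$ otherwise. When $s_r=s_y$, it follows from (1) that $U$ is updated exactly as in $N$ with input $(x,s_y)$. When $s_r=1$ and $s_y=0$, all of $U$ is switched off, by the choice of $M$.

At $d$, $r$ and $y$, the edges present before step 4 contribute less than $K$ in absolute value, and $|S_0|<K$. Hence at the next step

- $d$ is on if and only if $S_0$ is now lit, or $d$ or $r$ is now on;
- $r$ is on if and only if $d$ or $y$ is now on;
- $y$ is on if and only if $r$ is now on.

Let $t$ be the first time at which $S_0$ is lit in the new run on $x$, with $t=\infty$ if there is none. The rules above determine the whole run:

| time | $(s_d,s_r,s_y)$ | update applied to $U$ |
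|---|---|---|
| $\le t$ | $(0,0,0)$ | as in $N$ on $(x,0)$ |
| $t+1$ | $(1,0,0)$ | as in $N$ on $(x,0)$ |
| $t+2$ | $(1,1,0)$ | all units switched off |
| $\ge t+3$ | $(1,1,1)$ | as in $N$ on $(x,1)$ |

Suppose that $f(x,0)=1$. The run of $N$ on $(x,0)$ never lights $S_0$, so $t=\infty$. The new net settles with $S_1'$ lit and never lights $S_0'$, as required.

Suppose that $f(x,0)=0$, so that $\exists y\,f(x,y)=f(x,1)$. The run of $N$ on $(x,0)$ lights $S_0$ and never lights $S_1$. So $t$ is finite, and up to time $t+2$ the set $S_1'$ is not lit. Nor is $S_0'$, since $y$ is off. At time $t+3$ all of $U$ is off. From then on $d,r,y$ stay on, $U$ follows the run of $N$ on $(x,1)$ from its beginning, and each $S_a'$ is lit exactly when $S_a$ is. Conditions (a) and (b) are therefore inherited from that run. □

**Theorem 4.2** (Orponen 1996) PNETS(symm) = PNETS = PSPACE/poly.

*Proof.* Let $A\in$ PSPACE/poly. For a given $n$, take the formula of (F3), and let its circuit have $c$ gates. Apply Lemma 3.2 to the circuit, then Lemma 4.1 to $y_m,\dots,y_1$ in turn, and finally Lemma 3.1. The result is a symmetric net of size $2n+4m+6c+1$ that reaches a fixed point on every $x\in\{0,1\}^n$ and accepts exactly when $x\in A$. Thus PSPACE/poly $\subseteq$ PNETS(symm) $\subseteq$ PNETS.

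Conversely, applying (F2) to each unit shows that the dynamics of any net of size $p$ has a description of length polynomial in $p$. Given this description as advice, a machine can simulate $2^p$ steps in polynomial space. If the net ever reaches a fixed point, it has done so by then. The machine accepts if the last state is fixed and has the output unit on. Thus PNETS $\subseteq$ PSPACE/poly. □

Large weights enter only through Lemma 4.1. Leaving that step out gives the construction for small weights.

**Corollary 4.3** (Orponen 1996) PNETS(symm, small) = P/poly.

*Proof.* By (F1) and Lemmas 3.2 and 3.1, every language in P/poly is recognized by symmetric nets of polynomial weight.

For the converse we use the standard energy argument (Goles *et al.* 1985). Take a symmetric net of weight $W$. Delete the units that have no edges, other than the input and output units, and truncate all thresholds to $[-W,W+1]$. This does not affect acceptance, and leaves $p\le W+n+1$ units. Put

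$$E(t)=-\sum_{i,j}w_{ij}\,s_i(t+1)\,s_j(t)+\sum_i\big(h_i-\tfrac12\big)\big(s_i(t+1)+s_i(t)\big).$$

By symmetry,

$$E(t-1)-E(t)=\sum_i\big(s_i(t+1)-s_i(t-1)\big)\big(e_i(t)+\tfrac12\big),$$

and by the update rule each term with $s_i(t+1)\ne s_i(t-1)$ is at least $\frac12$. Since $|E|\le W+2p(W+1)$, we have $s(t+1)=s(t-1)$ within $O(p(W+1))$ steps, and from then on the trajectory has period one or two. With the net as advice, acceptance can therefore be decided by simulation in time polynomial in $n$ and $W$. □

## 5 Conclusion and Open Problems

We have obtained both of Orponen's characterizations for synchronous Hopfield nets with hidden units. The reason these nets reach PSPACE/poly is that their evaluators are closed under negation at no cost and under quantification at the cost of two units.

The clocked constructions give quantitative information beyond the equality of classes, and our proof does not replace them for that purpose. Šíma *et al.* (2000) simulate a given convergent asymmetric net with linear overhead in size and time. The route through (F3) spends $O(\ell^2)$ quantifiers on a computation in space $\ell$, and does not preserve its running time.

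Two questions remain. Can an induction as short as Lemma 4.1 also give linear overhead? And can a quantifier be handled with only one new unit?
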